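# Truthful Inverse Decision Theory: One Label per Expert Is Not Enough, but Two Are

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative inverse decision theory learns the median decision threshold of a group of experts by voting on adaptively chosen examples, with a fresh draw from the group for each label. We ask whether experts who care about the resulting classifier should label honestly. If each expert labels one example, no protocol is both truthful and accurate, however large its budget. The obstruction is that a truthful protocol must also respect the incentives of a "signed" group, in which one threshold has negative weight. Two labels per expert remove the obstruction, as does enough prior knowledge of the median. For linear performance metrics we find exactly how much knowledge is needed: a median in $[A,B]$ can be elicited with one label per expert if and only if the Youden indices at $A$ and $B$ sum to at least the largest Youden index between them. In that case honesty can be made a dominant strategy, and the expected number of experts is of the same order as if they simply disclosed their thresholds.

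## 1 INTRODUCTION

A hospital that deploys a screening model has to choose a decision threshold, and its doctors may disagree about the relative cost of false positives and false negatives. Robertson, Zhang and Koyejo [2023] address this problem with cooperative inverse decision theory (CIDT). They represent a group of experts by a random threshold that is redrawn for each query, and they locate its median by combining votes with probabilistic bisection. Appealing to the median voter theorem, they describe the vote as a truthful mechanism.

That theorem concerns a fixed electorate. If each draw is a different person, then an expert votes on one example while other people decide all the rest, and she may gain by lying. We ask whether any protocol can prevent this. Our contributions are as follows.

1. **One Label Is Not Enough.** Under the CIDT payoff, every truthful protocol that takes one label per expert has worst-case error above $1/50$. This holds for adaptive, randomized protocols with any finite budget, and the error already occurs for a unanimous group.
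2. **An Exact Boundary.** For linear performance metrics, we characterize the ranges of medians that one label can elicit. For the CIDT payoff, we show that one label suffices on $[\frac1{2e},1-\frac1{2e}]$.
3. **Two Labels Are Enough.** Under either payoff, two labels per expert allow truthful elicitation of any median to any accuracy.
4. **Practical Implementation.** A single algorithm covers all of our positive results except the two-label result for the CIDT payoff. It makes honesty a dominant strategy and has optimal expected sample complexity.

## 2 RELATED WORK

With honest experts, our problem is noisy binary search or stochastic root finding [Karp and Kleinberg, 2007, Castro and Nowak, 2008, Frazier et al., 2019, Gretta and Price, 2023, Yu et al., 2025]. One label per respondent suffices there, and incentives are not modeled.

With strategic experts who can report their thresholds, the median is strategyproof [Black, 1948, Moulin, 1980]. Later work lowers the burden by using comparison queries [Conitzer, 2009], by sampling voters [Anagnostides et al., 2022], or by asking only for a favorite candidate [Feldman et al., 2016]. A participant still supplies a number of bits that grows with the precision. The closest positive result is that of Kleiner and Moldovanu [2017]. They show that sincere voting is an equilibrium of bisection-like agendas when the same voters take part in every round. The closest negative result we know is that of Morgan and Stocken [2008], in which truth-telling fails in large binary polls. Their policy maker responds optimally to the poll, whereas our learner may commit to any rule and choose a different question for each respondent.

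Incentives in learning have also been studied for agents who each label their own data set [Meir et al., 2012] and for a single paid subject [Echenique and Prasad, 2019]. To our knowledge, the number of labels per expert needed for truthful elicitation of a median has not been studied.

Several of our tools are borrowed. We use an envelope argument [Milgrom and Segal, 2002], and our additivity step resembles the decompositions of strategyproof mechanisms by Gibbard [1977] and Hagerty and Rogerson [1987]. Our lotteries are a form of money burning [Hartline and Roughgarden, 2008]. One construction uses a Bernoulli race [Dughmi et al., 2017] and the classical Riesz product with imaginary coefficients.

## 3 LEARNING PREFERENCES FROM A CROWD

An example is summarized by its positive likelihood $s\in[0,1]$. As in CIDT, the learner can present an example of any likelihood. An expert with threshold $t$ is *honest* if she labels by $h_t(s)=\mathbb I(s\ge t)$.

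A *crowd* is a distribution $\nu$ of thresholds on $[0,1]$, with distribution function $G$. Fix $\gamma>1/2$ and $\lambda\in(0,1/2]$. We require accuracy only for crowds whose median $\tau^*$ satisfies the margin condition

$$\operatorname{sign}(s-\tau^*)\,\big(G(s)-\tfrac12\big)\ge\lambda|s-\tau^*|^\gamma\qquad\text{for all } s\in[0,1]\setminus\{\tau^*\}.\tag{1}$$

Every unanimous crowd $\delta_t$ satisfies (1). We write $\mathbb E_t$ for expectation under it.

### 3.1 Performance Metrics

Let $L(x,t)$ be the loss of an expert with threshold $t$ when threshold $x$ is deployed. We consider both losses that appear in CIDT. The *surrogate loss* is $L(x,t)=|x-t|$.

The *linear loss* charges $t$ for a false positive and $1-t$ for a false negative. Let $D$ be the known distribution of likelihoods, with density bounded above and away from zero. Its mean $\pi$ is the base rate. A labeling $h$ has positive rate and Youden index (true positive rate minus false positive rate)

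$$\rho(h)=\int h\,dD,\qquad J(h)=\frac{1}{\pi(1-\pi)}\int(s-\pi)h(s)\,dD(s).$$

Up to a term that does not depend on $h$, its cost is

$$L(h,t)=\int(t-s)h(s)\,dD(s)=(t-\pi)\rho(h)-\pi(1-\pi)J(h).\tag{2}$$

We write $L(x,t)=L(h_x,t)$ and $J(x)=J(h_x)$. The function $J$ vanishes at $0$ and $1$, increases up to $\pi$, and then decreases. Both losses are convex and 1-Lipschitz in $t$.

### 3.2 How Labels Can Conceal Preferences

Consider two rounds of bisection with a new expert in each round. The first expert has threshold $0.55$ and expects everyone else to have threshold $0.9$. She is shown $s=1/2$. Her honest label leads to the output $7/8$, while the opposite label leads to $3/8$, which is closer to her threshold. Replacing each expert by a majority vote does not help, since she faces the same choice whenever her vote matters.

## 4 TRUTHFUL INVERSE DECISION THEORY

### 4.1 The Framework

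A *protocol* has a finite pool of $n$ experts and a random seed. Given the seed, it is a decision tree. Each internal node names an expert and a likelihood, and branches on her label. Each leaf names an output threshold $X\in[0,1]$. In a *$k$-label protocol*, no expert is named more than $k$ times on a path. Experts see only their own examples, and there are no payments.

**Definition 4.1.** A protocol is *truthful* if, for every crowd $\nu$, honesty minimizes the expected loss of every expert, whatever her threshold, when the others are honest with independent thresholds from $\nu$. A range $[A,B]$ with $A<B$ is *$k$-elicitable* if, for every $\epsilon>0$, some truthful $k$-label protocol has $\mathbb E|X-\tau^*|\le\epsilon$ on all crowds satisfying (1) with $\tau^*\in[A,B]$.

**Theorem 4.2.**

*(i) Under the linear loss, $[A,B]$ is 1-elicitable if and only if*

$$J(A)+J(B)\ge\max_{x\in[A,B]}J(x).\tag{3}$$

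*(ii) Under the surrogate loss, $[\theta,1-\theta]$ is 1-elicitable if $\theta\ge 1/(2e)$, and is not if $\theta<1/50$.*

*(iii) Under either loss, $[0,1]$ is 2-elicitable but not 1-elicitable.*

The rest of this section gives quantitative versions of these statements. All proofs are in the appendix.

### 4.2 Signed Crowds

Fix a protocol. For a finitely supported signed measure $\nu$ of total mass one, define

$$U_\nu(t)=\int\mathbb E\big[L(X,t)\mid\text{expert } i \text{ labels by } h_{t_i},\ i\le n\big]\,d\nu^{\otimes n}(t_1,\dots,t_n).$$

We apply this to $\nu=\delta_a-\delta_b+\delta_c$ with $a\le b\le c$. No population has this distribution when $a<b<c$, but its "distribution function" $h_a-h_b+h_c$ takes only the values $0$ and $1$.

**Lemma 4.3.** *For a 1-label protocol and $\nu=\delta_a-\delta_b+\delta_c$, we have $U_\nu(t)=\mathbb E L(X,t)$, where $X\in[0,1]$ is the output when every expert labels by $h_a-h_b+h_c$.*

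Truthfulness is assumed only for real crowds. However, $U_\nu$ is a polynomial in the weights of $\nu$, so the first-order incentive conditions extend to negative weights.

**Lemma 4.4.** *Consider a truthful 1-label protocol. Fix two of $a\le b\le c$, let the third be a variable $z$, and write $U_z$ for the resulting $U_\nu$. Then $u(z)=U_z(z)$ is 1-Lipschitz, and its left derivative at $z$ equals the left derivative of $t\mapsto U_z(t)$ at $t=z$.*

Integrating these conditions carries information from unanimous crowds to signed ones. If the protocol is too accurate, it is forced to give the signed crowd a loss that no distribution on $[0,1]$ can produce.

**Theorem 4.5.** *Every truthful 1-label protocol satisfies the following, whatever the size of its pool.*

*(i) Under the linear loss, for all $A<\pi<B$,*
$$\mathbb E_A J(X)+\mathbb E_B J(X)\ge\mathbb E_\pi J(X).$$

*(ii) Under the surrogate loss, for all $0\le\theta<1/50$,*
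$$\max_{t\in\{\theta,\,2/3,\,1-\theta\}}\mathbb E_t|X-t|>\tfrac1{50}-\theta.$$

The proof uses only deviations in which an expert imitates another threshold.

### 4.3 Practical Implementation

Algorithm 1 holds a separate vote in each cell of a grid. The resulting labels need not be monotone, and the output rule must resolve such conflicts without rewarding anyone for causing them. Our rules do so by occasionally deploying a constant classifier.

> **Algorithm 1: Truthful Elicitation**
>
> **Input:** a partition of $[A,B]$ into intervals $I_1,\dots,I_K$ from left to right, likelihoods $s_j\in I_j$, and a power of two $M$.
>
> 1. For each cell $j$, show $s_j$ to a panel of $M$ experts, one at a time. Let $S_N$ be the number of positive labels minus the number of negative labels among the first $N$.
> 2. Inspect the vote at $N_i=M2^{-i}$ for $i=\log_2M,\dots,1,0$. Stop the first time $|S_{N_i}|\ge\sqrt{8iN_i}$, and set $y_j=\mathbb I(S_{N_i}\ge0)$.
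> 3. Draw $X$ from the output rule applied to $y$.

Given a target accuracy $\epsilon$, we use cells of length $\Theta(\epsilon)$ and the least power of two $M\ge16\lambda^{-2}\epsilon^{-2\gamma}$. There are three settings.

**(L1) Linear loss, one label, a range satisfying (3).** Use equal cells and disjoint panels, and let $s_j$ be the mean of $D$ conditioned on $I_j$. Let $h_y$ equal $y_j$ on $I_j$, zero below $A$, and one above $B$. Choose $m$ with $\rho(h_m)=\rho(h_y)$. Output $m$ with probability $J(h_y)/J(m)$, reading $0/0$ as $1$. Otherwise output $0$ with probability $\rho(h_y)$ and $1$ with probability $1-\rho(h_y)$.

**(L2) Linear loss, two labels, range $[0,1]$.** For $x\le\pi$, let $\bar x\ge\pi$ be the point with $J(\bar x)=J(x)$. Divide $[0,\pi]$ into equal cells and pair each with its image under $x\mapsto\bar x$. Both cells of a pair use the same panel in the same order, and different pairs use disjoint panels. Each expert consulted labels both examples. If she labels the lower one positive and the upper one negative, record both as negative. The $s_j$ and the output rule are as in (L1).

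**(S1) Surrogate loss, one label, range $[\theta,1-\theta]$ with $\theta\ge1/(2e)$.** Use disjoint panels and $K\ge2$ cells of equal length $\Delta$, with midpoints $s_j$. In all three settings, let $l$ be the left end of the first cell labeled $1$, or $B$ if there is none. Let $r$ be the right end of the last cell labeled $0$, or $A$ if there is none. Then $l\le r$, with equality exactly when $y$ is nondecreasing. Here we put

$$\mu=\theta+\Delta\sum_j(1-y_j),\qquad p_0=\sum_{s_j<r}\frac{\Delta\, y_j}{2s_j},\qquad p_1=\sum_{s_j>l}\frac{\Delta(1-y_j)}{2(1-s_j)}.$$

Output $0$ with probability $p_0$, output $1$ with probability $p_1$, and otherwise output $m=(\mu-p_1)/(1-p_0-p_1)$.

Below, constants $C$ and implied constants depend only on $D$, $\lambda$, $\gamma$ and the range.

**Lemma 4.6.** *In each setting, the output rule is well defined for every $y$ that can arise. Moreover:*

*(a) Changing $y_j$ from $0$ to $1$ weakly lowers the expected loss of every $t\le s_j$ and weakly raises that of every $t\ge s_j$.*

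*(b) We have $m\in[l,r]$ and $\mathbb P(X\ne m\mid y)\le C(r-l)$.*

### 4.4 Performance Guarantees

**Theorem 4.7.** *In settings (L1), (L2) and (S1), honesty is a dominant strategy in Algorithm 1. On every crowd satisfying (1) with median in the range, the algorithm has $\mathbb E|X-\tau^*|=O(\epsilon)$ and consults $O(\epsilon^{-2\gamma})$ experts in expectation. Conversely, error $\epsilon$ requires $\Omega(\epsilon^{-2\gamma})$ experts in expectation on some such crowd, even if each expert honestly discloses her threshold.*

The remaining case uses a different construction. Some experts give one label and determine the distribution of the output. Others give two labels, which let the learner sample from that distribution but have no unilateral influence on it.

**Theorem 4.8.** *Under the surrogate loss, there is a truthful 2-label protocol with $\mathrm{poly}(1/\epsilon)$ experts and error $O(\epsilon)$ on every crowd satisfying (1).*

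## 5 EXAMPLES

Suppose likelihoods are uniform. Then $\pi=1/2$ and $J(x)=2x(1-x)$. Under the linear loss, $[\theta,1-\theta]$ is 1-elicitable exactly when

$$\theta\ge\frac12-\frac1{2\sqrt2}\approx0.146.$$

For symmetric ranges, one label therefore suffices exactly when the median expert's two error costs are known to be within a factor $3+2\sqrt2$ of each other. On the full range, the bounds $\frac12-|x-\frac12|\le J(x)\le2\min(x,1-x)$ and Theorem 4.5(i) show that the worst-case error is at least $1/10$.

For any $D$, condition (3) holds on $[0,\pi]$ and on $[\pi,1]$. Under the linear loss, it is thus enough to know on which side of the base rate the median lies.

To illustrate (S1), take the range $[1/4,3/4]$ with examples $3/8$ and $5/8$. The labels $(0,0)$ give the output $3/4$. The conflicting labels $(1,0)$ give a uniform draw from $\{0,1/2,1\}$. An expert with threshold $3/8$ has expected loss $3/8$ in both cases, so indifference occurs exactly at the example she is shown.

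## 6 LIMITATIONS

For the surrogate loss, we place the critical value of $\theta$ only between $1/50$ and $1/(2e)$. The protocol of Theorem 4.8 is not shown to be dominant-strategy truthful or sample optimal. Theorem 4.7 bounds expected cost and uses known $\lambda$ and $\gamma>1/2$. We do not know whether the exponential rate of CIDT for unanimous crowds is compatible with truthfulness when each expert gives one label.

The impossibility results concern exact truthfulness, a finite pool, and threshold outputs. They do not cover protocols with unbounded budgets, or equilibria in which experts label dishonestly and the learner corrects for it. We have not run experiments.

## 7 CONCLUSIONS

Spreading labels across many experts is harmless when they are honest, but it changes what can be learned when they have a stake in the classifier. With one label each, the incentive constraints reach label patterns that no unanimous crowd produces, and those patterns limit accuracy at every budget. A second label from each expert, or a sufficiently narrow prior range, restores accurate and truthful elicitation.

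## A PROOFS

### A.1 Proof of Theorem 4.2

The positive statements follow from Theorems 4.7 and 4.8 after rescaling $\epsilon$.

If (3) fails, then $A<\pi<B$ and $J(A)+J(B)<J(\pi)$. Since $J$ is Lipschitz, Theorem 4.5(i) rules out arbitrarily small error on the three crowds $\delta_A,\delta_\pi,\delta_B$. This applies to $[0,1]$, because $J(0)=J(1)=0$. The negative statements for the surrogate loss follow from Theorem 4.5(ii). ∎

### A.2 Proof of Lemma 4.3

Fix the seed and a leaf. The indicator of reaching that leaf is a product of factors $h_{t_i}(s)$ or $1-h_{t_i}(s)$, with at most one factor for each expert $i$. Integration against $\nu^{\otimes n}$ replaces each $h_{t_i}$ by $h_a-h_b+h_c$. The result is the indicator of reaching the leaf when everyone uses that labeling. Sum over leaves and average over the seed. ∎

### A.3 Proof of Lemma 4.4

Let $\kappa(I)$ be the expected number of nodes in the whole tree whose likelihood lies in $I$. This is a measure of total mass at most $2^n$. For $w\in\mathbb R^3$ with $w_1+w_2+w_3=1$, put $\nu_{w,z}=w_1\delta_a+w_2\delta_b+w_3\delta_c$. Fix $z<z'$ and define

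$$P(w)=U_{\nu_{w,z'}}(z)-U_{\nu_{w,z}}(z).$$

This is a polynomial in $w$ of degree at most $n$.

First suppose $w\ge0$. For $\xi\in[0,1]$, the mixture $\nu^\xi=(1-\xi)\nu_{w,z}+\xi\nu_{w,z'}$ is a crowd. Let $d_i(t)$ be the change in $\mathbb EL(X,t)$ when expert $i$ switches from $h_z$ to $h_{z'}$, with the others honest and drawn from $\nu^\xi$. Truthfulness gives $d_i(z)\ge0\ge d_i(z')$. The switch can change $X$ only if the tree contains a likelihood in $[z,z')$. Since $L$ is 1-Lipschitz in $t$,

$$0\le d_i(z)\le d_i(z)-d_i(z')\le2(z'-z)\,\kappa([z,z')).$$

The derivative of $U_{\nu^\xi}(z)$ in $\xi$ is $\sum_id_i(z)$ times the weight of the moving atom. Hence $|P(w)|\le2n(z'-z)\kappa([z,z'))$ for all $w\ge0$.

The polynomials of degree at most $n$ on the plane $\sum_i w_i=1$ form a finite-dimensional space, and the supremum over the simplex is a norm on it. So there is a constant $C_n$ with

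$$|P(1,-1,1)|\le C_n(z'-z)\,\kappa([z,z')).$$

Now
$$u(z')-u(z)=U_{z'}(z')-U_{z'}(z)+P(1,-1,1).$$
By Lemma 4.3, $U_{z'}$ is convex and 1-Lipschitz. Therefore $u$ is Lipschitz. As $z\uparrow z'$ we have $\kappa([z,z'))\to0$, which identifies the left derivative of $u$ at $z'$. That derivative lies in $[-1,1]$, so $u$ is 1-Lipschitz. ∎

### A.4 Proof of Theorem 4.5

For $A\le b\le c\le B$, write $U_{b,c}$ for $U_\nu$ with $\nu=\delta_A-\delta_b+\delta_c$. Note that $U_{A,c}=U_{\delta_c}$ and $U_{b,b}=U_{\delta_A}$.

**Part (i).** Each $U_{b,c}$ is affine in $t$, with slope in $[0,1]$. On a rectangle $[b_0,b_1]\times[c_0,c_1]$ with $b_1<c_0$, consider the mixed difference

$$H_{b,c}=U_{b,c}-U_{b_0,c}-U_{b,c_0}+U_{b_0,c_0},$$

and let $\sigma(b,c)$ be its slope. Integrating Lemma 4.4 in $b$ and in $c$ gives

$$H_{b,c}(b)=\int_{b_0}^b\sigma(z,c)\,dz,\qquad H_{b,c}(c)=\int_{c_0}^c\sigma(b,z)\,dz.$$

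The second quantity minus the first equals $(c-b)\sigma(b,c)$. Therefore

$$(c_0-b_1)\sup|\sigma|\le\big((b_1-b_0)+(c_1-c_0)\big)\sup|\sigma|.$$

If the two side lengths sum to less than $c_0-b_1$, this forces $\sigma=0$, and then $H=0$. Mixed differences add under subdivision, so $H=0$ on every rectangle with $b_1<c_0$.

Apply this to $[A,\pi]\times[c,B]$ with $c>\pi$, obtaining $U_{\pi,B}=U_{A,B}+U_{\pi,c}-U_{A,c}$. Evaluate at $t=c$ and let $c\downarrow\pi$. By the continuity in Lemma 4.4,

$$U_{\pi,B}(\pi)=U_{\delta_B}(\pi)+U_{\delta_A}(\pi)-U_{\delta_\pi}(\pi).$$

By (2), $L(x,\pi)=-\pi(1-\pi)J(x)\le0$ for every threshold $x$. Lemma 4.3 then shows that the left side is at most zero. This is the claimed inequality.

**Part (ii).** Take $A=\theta$ and $B=1-\theta$. Let $\epsilon$ be the maximum in the statement, and suppose $\eta:=\theta+\epsilon\le1/50$. For $t\in\{A,2/3,B\}$, the function $U_{\delta_t}(\cdot)$ is within $\epsilon$ of $|\cdot-t|$.

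By Lemma 4.3, each $U=U_{b,c}$ is convex with $U(0)+U(1)=1$. Thus every tangent of $U$, and every chord spanning $1/2$, has height at most $1/2$ at the point $1/2$. Define

$$R(U,t)=\frac{U(t)-1/2}{t-1/2}.$$

The chord bound says that $R(U,t)\le R(U,b)$ whenever $b<1/2<t$.

Fix $b\in[A,1/2)$ and let $v(z)=U_{b,z}(z)$. For almost every $z>1/2$,

$$\frac{d}{dz}R(U_{b,z},z)=\frac{1/2-v(z)-(1/2-z)v'(z)}{(z-1/2)^2}\ge0,$$

by Lemma 4.4 and the tangent bound. The Lipschitz bound in that lemma also gives
$$U_{b,B}(b)\ge U_{\delta_B}(A)-(b-A)\ge1-\eta-b.$$
Combining these facts,

$$R(U_{b,2/3},\tfrac23)\le R(U_{b,B},B)\le R(U_{b,B},b)\le-1+\frac{\eta}{1/2-b}.$$

Equivalently,

$$U_{b,2/3}(\tfrac23)\le\frac13+\frac{\eta}{3-6b}.\tag{4}$$

Now let $u(b)=U_{b,2/3}(b)$ on $[A,2/3]$. At the endpoints, $u(A)\le2/3-A+\epsilon$ and $u(2/3)\ge2/3-\eta$. The latter implies $u(b)\ge b-\eta$. Lemma 4.4 and convexity give, almost everywhere,

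$$\frac{d}{db}\,\frac{u(b)}{2/3-b}=\frac{u(b)+(2/3-b)u'(b)}{(2/3-b)^2}\le\frac{U_{b,2/3}(2/3)}{(2/3-b)^2}.$$

Integrate from $A$ to $16/33$, use (4), and enlarge the interval of integration to start at zero:

$$\frac{11}{2}\Big(\frac{16}{33}-\eta\Big)-1-\frac{\epsilon}{2/3-A}\le\int_0^{16/33}\frac{\frac13+\frac{\eta}{3-6b}}{(2/3-b)^2}\,db=\frac43+(6\ln9-4)\eta.$$

Since $\epsilon/(2/3-A)\le1.55\,\eta$ and $6\ln 9-4<9.19$, we obtain $1/3\le16.3\,\eta\le0.326$, a contradiction. ∎

### A.5 Proof of Lemma 4.6

**Linear loss.** We first show $J(h_y)\ge0$. In (L1), let $b$ be the point of $[A,B]$ nearest to $\pi$. Among labelings that are zero below $A$ and one above $B$, the index $J$ is minimized by $h_A-h_b+h_B$. Its value is $J(A)-J(b)+J(B)$, which is nonnegative by (3).

In (L2), the result of a vote is nondecreasing in each recorded label, because raising a label weakly raises all partial sums. So the upper cell of each pair has a label at least as large as the lower cell. The integrals of $(s-\pi)\,dD$ over the two cells are opposite, with the upper one positive. Each pair therefore contributes a nonnegative amount to $J(h_y)$.

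Write $\rho=\rho(h_y)$. Since $h_r\le h_y\le h_l$ almost everywhere, we have $m\in[l,r]$. Since $h_m$ and $h_y$ have the same positive rate,

$$\pi(1-\pi)\big(J(m)-J(h_y)\big)=\int|s-m|\,|h_m-h_y|\,dD\in\big[0,\ 2(r-l)\min(\rho,1-\rho)\big].$$

The rule is thus well defined. If $\rho\in\{0,1\}$, it outputs $m$ surely. Otherwise

$$\pi(1-\pi)J(m)=\rho(1-\rho)\big(\mathbb E_D[s\mid s\ge m]-\mathbb E_D[s\mid s<m]\big)\ge\rho(1-\rho)/C,$$

by the density bounds. Dividing proves (b).

The lottery has the same expected positive rate and Youden index as $h_y$. By (2),

$$\mathbb E[L(X,t)\mid y]=L(h_y,t)=L(B,t)+\sum_jy_jD(I_j)(t-s_j),\tag{5}$$

which proves (a).

**Surrogate loss.** The function $g(s)=\max\{1/s,1/(1-s)\}$ is strictly convex, so the midpoint rule gives

$$\frac\Delta2\sum_{j=1}^Kg(s_j)<\frac12\int_\theta^{1-\theta}g=\ln\frac1{2\theta}\le1.\tag{6}$$

Only cells inside $[l,r]$ contribute to $p_0+p_1$, and cell $j$ contributes at most $\Delta g(s_j)/2$. Hence $p_0+p_1<1$ and $p_0+p_1\le(r-l)/(2\theta)$. Define

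$$V_-(t)=\mu-t+2p_0t,\qquad V_+(t)=t-\mu+2p_1(1-t).$$

Then $V_-(t)-V_+(t)=2(1-p_0-p_1)(m-t)$.

If $y$ is nondecreasing, the output is $m=l=r$. Otherwise let $i<i'$ be the indices of its first one and its last zero. We claim

$$s_i\le m\le s_{i'}.\tag{7}$$

Put $g_j=1/s_j$ if $y_j=1$, and $g_j=1/(1-s_j)$ otherwise. Substituting the definitions and using $s_i-l=\Delta/2$ gives

$$V_-(s_i)-V_+(s_i)=\Delta\sum_{j=i+1}^{i'}\big[1-(s_j-s_i)g_j\big].$$

We have $g_j\le g(s_j)$, and $(s_j-s_i)g(s_j)$ increases with $j>i$. Its average over $i<j\le i'$ is therefore at most its average over $i<j\le K$, which is

$$\Delta\sum_{j>i}\frac{j-i}{K-i}\,g(s_j)\le\Delta\sum_{j=1}^K\frac{j-1}{K-1}\,g(s_j)=\frac\Delta2\sum_{j=1}^Kg(s_j)<1.$$

The equality uses the symmetry of $g$ and of the grid, and the last step is (6). Thus $m\ge s_i$. Reflecting the interval and complementing the labels gives $m\le s_{i'}$. This proves (7) and (b). The lottery has mean $\mu$, and its expected loss on $[0,1]$ is $V=\max(V_-,V_+)$.

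For (a), let $y_j=0$, and use tildes for the quantities after changing $y_j$ to $1$. Then $\tilde\mu=\mu-\Delta$, and the two lines change as follows.

- If there is a zero to the right of $j$, then $r$ is unchanged and $\tilde V_-(t)-V_-(t)=\Delta(t-s_j)/s_j$. Otherwise $\tilde p_0\le p_0$, so $\tilde V_-\le V_-$.
- If there is a one to the left of $j$, then $l$ is unchanged and $\tilde V_+(t)-V_+(t)=\Delta(t-s_j)/(1-s_j)$. Otherwise $\tilde p_1\ge p_1$, so $\tilde V_+\ge V_+$.

If both such labels exist, both differences have the sign of $t-s_j$, and (a) follows. If neither exists, the output moves from $s_j+\Delta/2$ to $s_j-\Delta/2$, and (a) holds again.

Suppose there is a one to the left but no zero to the right. For $t\le s_j$, both lines weakly fall. For $t\ge s_j$, (7) applied to $y$ gives $m\le s_j$, so
$$V(t)=V_+(t)\le\tilde V_+(t)\le\tilde V(t).$$

Finally, suppose there is a zero to the right but no one to the left. For $t\ge s_j$, both lines weakly rise. For $t\le s_j$, (7) applied to $\tilde y$ gives $\tilde m\ge s_j$, so
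$$\tilde V(t)=\tilde V_-(t)\le V_-(t)\le V(t).\qquad∎$$

### A.6 Proof of Theorem 4.7

**Incentives.** Fix the labels that all other experts would give. A label at $s_j$ affects only $y_j$, and does so monotonically. By Lemma 4.6(a), the honest label is optimal. In (L2), the loss (5) is additive over cells. Honest labels are never altered, and they minimize both of the relevant terms.

**Cells.** In (L2), the density bounds give $|J'(x)|\asymp|x-\pi|$ almost everywhere and $J(\pi)-J(x)\asymp(x-\pi)^2$. Hence $x\mapsto\bar x$ is bi-Lipschitz, and the cells have length $\Theta(\epsilon)$ in every setting.

**One vote.** Let $d=|2G(s_j)-1|$ and $z=d^2M$, and suppose $z\ge64$. Call $y_j$ *wrong* if it differs from $h_{\tau^*}(s_j)$. By Hoeffding's inequality and the bound $e^{-x}\le Cx^{-3}$,

$$\mathbb P(y_j\text{ wrong})\le\sum_{i\ge0}\exp\big(-4i-z2^{-i-1}\big)\le Cz^{-3}.$$

Let $i_0\ge1$ be the largest integer with $32\,i_02^{i_0}\le z$. Then $N_{i_0}\le CM(\ln z)/z$. For $1\le i\le i_0$, the stopping boundary is at most $dN_i/2$, so the vote continues past $N_i$ with probability at most $e^{-d^2N_i/8}$. Its expected length is at most

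$$N_{i_0}+\sum_{i=1}^{i_0}N_ie^{-d^2N_i/8}\le CM\frac{\ln z}{z}.$$

**All votes.** For each integer $q\ge0$, only $O(1)$ cells have $|s_j-\tau^*|\in[q\epsilon,(q+1)\epsilon)$. When $q\ge1$, condition (1) gives $z\ge64q^{2\gamma}$ for those cells. Since $\gamma>1/2$, the expected total cost is at most

$$CM\Big(1+\sum_{q\ge1}\frac{\ln(64q^{2\gamma})}{q^{2\gamma}}\Big)=O(\epsilon^{-2\gamma}).$$

Let $W$ be the largest value of $|s_j-\tau^*|$ over wrong labels, or zero if there are none. Then
$$\mathbb EW\le\epsilon+C\epsilon\sum_{q\ge1}(q+1)q^{-6\gamma}=O(\epsilon).$$
Also $\tau^*-W-C\epsilon\le l\le r\le\tau^*+W+C\epsilon$. Lemma 4.6(b) now gives $\mathbb E|X-\tau^*|=O(\epsilon)$.

**Lower bound.** For small $\epsilon$, choose two points of the range at distance $8\epsilon$. Consider the two crowds that give these points masses $\frac12\pm\lambda(8\epsilon)^\gamma$, in either order. Both satisfy (1), their medians are the two points, and their relative entropy is $O(\epsilon^{2\gamma})$.

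By Markov's inequality, an estimator with error $\epsilon$ distinguishes the crowds with both error probabilities at most $1/4$. The relative entropy between the laws of its observations is then bounded below by a positive constant. By Wald's identity, that relative entropy is $O(\epsilon^{2\gamma})$ times the expected number of thresholds observed. ∎

### A.7 Proof of Theorem 4.8

Let $K=\lceil1/\epsilon\rceil$. The outputs are $x_j=j/K$ for $0\le j\le K$, and the examples are $s_j=(j-\frac12)/K$ for $1\le j\le K$. A *panel* consists of $M$ new experts, where $M$ is the least odd integer above $\lambda^{-2}\epsilon^{-2\gamma}\ln(1/\epsilon)$. By (1) and Hoeffding's inequality, its median threshold has expected error $O(\epsilon)$.

Let $\phi_j$ be the probability that the majority of an honest panel labels $s_j$ positive. We adopt the convention that the majority is $0$ at index $0$ and $1$ at index $K+1$. Then $\phi_{j+1}-\phi_j$ is the probability that the panel's median rounds to $x_j$.

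**One replicate.** Choose $j$ uniformly from $\{0,\dots,K\}$ and show $s_j$ and $s_{j+1}$ to one panel. Accept $S=x_j$ if its majorities are $0$ and $1$, respectively. Otherwise try again with a new panel. After $T=\lceil(K+1)\ln(1/\epsilon)\rceil$ failures, set $S=x_K$.

With honest experts, each attempt succeeds with probability exactly $1/(K+1)$. Put $\beta=1-(1-\frac1{K+1})^T\ge1-\epsilon$. Then $Z_j=\mathbb I(S<s_j)$ has mean $\beta\phi_j$.

Separately, for each $1\le j\le K$, show only $s_j$ to a new panel, and call its majority $Y_j$. The variable $Q_j=\beta Y_j-Z_j$ always lies in $[-1,1]$, and it has mean zero under honesty.

**Output.** Run $N=\lceil16(K+1)^2/\epsilon^2\rceil$ independent replicates, and let bars denote averages over them. With $\mathrm i=\sqrt{-1}$, define

$$\Psi_j=\frac1{\sqrt N}\operatorname{Im}\prod_{q=1}^N\Big(1+\frac{\mathrm i\,Q_j^{(q)}}{\sqrt N}\Big),\qquad F_j=(1-\epsilon)(\bar Z_j+\Psi_j)+\frac{\epsilon j}{K+1}.$$

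Set $F_0=0$ and $F_{K+1}=1$. Whatever the labels, $\bar Z_j\in[0,1]$ is nondecreasing in $j$, and

$$|\Psi_j|\le N^{-1/2}(1+1/N)^{N/2}\le2/\sqrt N.$$

Thus $F_{j+1}-F_j\ge\epsilon/(K+1)-4/\sqrt N\ge0$ for $0\le j\le K$. Output $x_j$ with probability $F_{j+1}-F_j$. The protocol uses at most $NM(T+K)$ experts.

**Incentives.** Let one expert use any strategy while the others are honest. The replicates remain independent, and all but hers have $\mathbb EQ_j=0$. Taking the expectation of the product gives $\mathbb E\Psi_j=\mathbb E\bar Q_j$. Hence

$$\mathbb P(X<s_j)=\mathbb EF_j=(1-\epsilon)\beta\,\mathbb E\bar Y_j+\frac{\epsilon j}{K+1}.\tag{8}$$

An expert used to generate $S$ has no influence on (8). An expert in a panel for $Y_j$ influences only the $j$th probability, which a positive label weakly raises. Her expected loss is

$$|1-t|+\sum_{j=1}^K\mathbb P(X<s_j)\big(|x_{j-1}-t|-|x_j-t|\big),$$

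and the $j$th bracket has the sign of $t-s_j$. Honesty is therefore optimal.

**Accuracy.** Under honesty, $\mathbb E\bar Y_j=\phi_j$. By (8), the law of $X$ is then a mixture that gives weight $(1-\epsilon)\beta\ge1-2\epsilon$ to the rounded median of a panel. Its error is $O(\epsilon)$. ∎
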